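# Which frequency profiles can dependence have? Canonical coherences of Kernel Cross-Spectral Density operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods are used to assign the coupling between two time series to particular frequencies. The Kernel Cross-Spectral Density (KCSD) operator extends them to non-linear features of arbitrary objects. We ask which frequency profiles remain possible when its kernels act on longer and longer words, and give a complete answer for purely non-deterministic series. The limiting canonical coherences $\rho_1\ge\rho_2\ge\dots$ are even and satisfy $\rho_j(\nu+\nu')\ge\rho_1(\nu)\rho_1(\nu')$, and every such sequence comes from a linear Gaussian model. In particular, coherence $c$ on a fraction $\delta$ of the spectrum forces coherence $c^{\lceil1/\delta\rceil}$ almost everywhere, and this bound is sharp. When the strong mixing coefficients are summable, the KCSD at any single frequency decides whether the entire series are independent. This fails for every non-summable mixing rate.

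## 1 Introduction

Interactions in dynamical systems are often named after the frequency at which they are seen: two neural signals are said to be coupled "in the gamma band". For linear statistics this is unproblematic, since the coherence of two signals can be any even function with values in $[0,1]$. Besserve, Logothetis and Schölkopf [1], building on [2], extended the analysis to non-linear features with the KCSD operator. With characteristic kernels, it vanishes at all frequencies exactly when the series are pairwise independent. Their experiments locate couplings by the peaks of its norm, in one case with a kernel on words of successive symbols. This suggests a question. If all features of all words are allowed, can dependence still be localized in frequency, and which profiles can it have?

Related work provides tests in the time domain [5], conditions under which independence of entire processes can be tested consistently [17], and functional or non-linear versions of coherence [6, 14]. For Gaussian pairs, the overall maximal correlation is known to be given by linear features [11]. I am not aware of earlier work that determines the possible profiles. The closest ideas concern a single dynamical system. They are Kolmogorov's group property, which says that the maximal spectral type dominates its convolution square [9, 15], and the use of products of distant observables to show that a spectrum is a group, as in [16]. We borrow the latter device and apply it to the angles between two families of features. Section 3 characterizes all profiles, finds the exact mixing condition under which one frequency decides independence, and treats general ergodic pairs. Section 4 draws consequences for the examples of [1]. The longer proofs are in the supplementary information.

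## 2 Background and notations

**Features and the KCSD operator on words**

Let $X_1,X_2$ be jointly stationary time series with values in standard Borel spaces. Let $U$ be the time shift on random variables, so that $UX_i(t)=X_i(t+1)$. Frequencies lie in $\mathbb T=\mathbb R/\mathbb Z$, with Lebesgue measure $|\cdot|$ and convolution $*$. We write $e(\nu)=\exp(2\pi\mathbf i\nu)$.

A *feature* of $X_i$ is a centered, square integrable, complex function of its whole trajectory. The features form a Hilbert space $\mathcal L_i$. Cross-covariances and cross-spectral densities are related by
$$C_{fg}(k)=\operatorname{Cov}(U^kf,g)=\int_{\mathbb T}e(k\nu)S_{fg}(\nu)\,d\nu .$$
Variables that are not centered are identified with their centered versions in this formula.

On the words $X_i^m=(X_i(1),\dots,X_i(m))$ we fix real, bounded, measurable, characteristic kernels, with complexified reproducing kernel Hilbert spaces $\mathcal H_i^m$. The KCSD $\mathbf S_{12}^m(\nu)$ of [1] is the operator whose matrix coefficients are the $S_{fg}(\nu)$, for $f\in\mathcal H_1^m$ and $g\in\mathcal H_2^m$. We use the characteristic property in the following form.

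**(K)** An integrable centered function $\psi$ of $X_i^m$ such that $\mathbb E[f\psi]=0$ for all $f\in\mathcal H_i^m$ is zero.

Indeed, we may take $\psi$ real. If it were non-zero, its normalized positive and negative parts would define distinct laws with the same mean element. In particular, $\mathcal H_i^m$ is dense, modulo constants, in the square integrable functions of $X_i^m$.

**Regularity and mixing**

The pair is *regular*, or purely non-deterministic, if it is a stationary function of a stationary standard Borel process $V$ whose pasts $\mathcal F_t=\sigma(V(s),s\le t)$ have trivial intersection. This covers all strongly mixing pairs and all stationary functions of i.i.d. sequences.

In this case let $\mathcal D=L^2(\mathcal F_0)\ominus L^2(\mathcal F_{-1})$. Every centered $f\in L^2(V)$ is an orthogonal sum $\sum_nU^nd_n$ with $d_n\in\mathcal D$. Putting $\hat f(\nu)=\sum_ne(n\nu)d_n$ gives
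$$S_{fg}(\nu)=\langle\hat f(\nu),\hat g(\nu)\rangle_{\mathcal D},\qquad \|S_{fg}\|_{L^1}\le\|f\|_2\|g\|_2. \tag{1}$$
In particular $C_{fg}(k)\to0$. Each $\mathcal L_i$ is closed and shift invariant, hence stable under filtering: if $f\in\mathcal L_i$ and $b$ is a measurable scalar function with $b\hat f\in L^2$, then $b\hat f$ is the transform of an element of $\mathcal L_i$.

The strong mixing coefficient $\alpha(n)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$, where $A$ depends on the pair at times $\le0$ and $B$ on the pair at times $\ge n$. We set $\alpha(x)=\alpha(\lfloor x\rfloor)$ for $x\ge1$ and $\alpha(x)=1$ otherwise. We need three standard facts (see [3], Section 5, for the second).

- **(M1)** Bounded variables separated by a time gap $n$ have covariance at most $16\,\alpha(n)$ times the product of their sup norms.
- **(M2)** The coefficient of a countable family of independent processes is at most the sum of their coefficients.
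- **(M3)** Modifying the past and the future on an event of probability $p$ changes the coefficient between them by at most $3p$.

**Canonical coherences**

Consider a regular pair and tuples $f\in\mathcal L_1^j$, $g\in\mathcal L_2^j$. Let $\gamma(f,g;\nu)$ be their smallest canonical coherence [4], that is, the smallest singular value of the $j\times j$ matrix
$$S_{ff}(\nu)^{-1/2}S_{fg}(\nu)S_{gg}(\nu)^{-1/2}.$$
We set $\gamma=0$ if $S_{ff}(\nu)$ or $S_{gg}(\nu)$ is singular. The *$j$-th canonical coherence of the pair*, $\rho_j$, is the essential supremum of the family of functions $\gamma(f,g;\cdot)$. Thus $\rho_1(\nu)$ is the best coherence at $\nu$ obtainable by processing the two series separately.

Restricting $f,g$ to $\mathcal H_1^m,\mathcal H_2^m$ defines $\rho_j^m$. These are the min-max singular values of the normalized KCSD $(\mathbf S^m_{11})^{-1/2}\mathbf S^m_{12}(\mathbf S^m_{22})^{-1/2}$.

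The number $\gamma$ is a lower semicontinuous function of the joint spectral matrix. Passing to an almost everywhere convergent subsequence therefore gives:

**(L)** If a matrix function $\Sigma$ is an $L^1$ limit of joint spectral matrices of such tuples, then $\gamma(\Sigma)\le\rho_j$ almost everywhere.

By (1) and the same argument, dense sets of features suffice in each supremum. Hence $\rho_j^m$ does not depend on the kernels, as in the i.i.d. theory [7], and $\rho_j^m\uparrow\rho_j$ almost everywhere.

Finally, take a countable dense $\mathbb Q[\mathbf i]$-subspace of $\mathcal L_i$, and let $M_i(\nu)\subset\mathcal D$ be the closure of the corresponding vectors $\hat f(\nu)$. Let $\Pi(\nu)$ be the orthogonal projection onto $M_2(\nu)$. Since $\gamma$ is the cosine of the largest principal angle between two $j$-dimensional spans, almost everywhere
$$\rho_j(\nu)=\sup_{E\subset M_1(\nu),\ \dim E=j}\ \ \min_{x\in E,\ \|x\|=1}\|\Pi(\nu)x\|, \tag{2}$$
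with $\sup\emptyset=0$. In particular $1\ge\rho_1\ge\rho_2\ge\dots\ge0$.

## 3 Localization properties of KCSD

**Products of distant features**

The product of two features of $X_i$ is again a function of $X_i$. When the factors are far apart in time, their spectra convolve. Mixing alone gives this in the weak sense, whereas (L) requires convergence in norm.

**Lemma 1.** *[Spectrum of a product] In the regular setting, let $f,g,u,v$ be bounded centered functions of $V$. Put $F_N=f\cdot U^Nu$ and $G_N=g\cdot U^Nv$. Then $S_{F_NG_N}\to S_{fg}*S_{uv}$ in $L^1(\mathbb T)$ as $N\to\infty$.*

*Proof.* Replace each of the four functions $x$ by $\mathbb E[x|\mathcal F_L]-\mathbb E[x|\mathcal F_{-L}]$. These are bounded and converge to $x$ in $L^4$ as $L\to\infty$. The resulting changes in $F_N,G_N$ are thus small in $L^2$, uniformly in $N$. By (1), we may assume that all four functions lie in $L^2(\mathcal F_L)\ominus L^2(\mathcal F_{-L})$.

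For $N\ge2L$, the functions $f,g$ are $\mathcal F_{N-L}$-measurable, so $F_N,G_N\in L^2(\mathcal F_{N+L})\ominus L^2(\mathcal F_{N-L})$. Hence $C_{F_NG_N}(k)=0$ for $|k|\ge2L$, and the same holds for $C_{fg}(k)$. For each of the finitely many other lags,
$$C_{F_NG_N}(k)=\mathbb E\big[(U^kf\cdot\bar g)\;U^N(U^ku\cdot\bar v)\big]\longrightarrow C_{fg}(k)\,C_{uv}(k).\qquad\square$$

**Characterization of the profiles**

The following theorem is our main result. All its relations are meant almost everywhere.

**Theorem 2.** *Let $r_1\ge r_2\ge\dots$ be measurable functions from $\mathbb T$ to $[0,1]$. The following are equivalent.*

1. *Some regular pair has $\rho_j=r_j$ for all $j$.*
2. *Each $r_j$ is even and satisfies*
$$r_j(\nu+\nu')\ge r_1(\nu)\,r_1(\nu'). \tag{3}$$
3. *Some regular, jointly Gaussian pair of $\mathbb R^{\mathbb N}$-valued series, each i.i.d. in time, has $\rho_j=r_j$ for all $j$.*

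*Moreover, every even measurable $r:\mathbb T\to[0,1]$ with $r(\nu+\nu')\ge r(\nu)r(\nu')$ is the profile $\rho_1$ of a pair of scalar Gaussian series.*

*Proof.* Clearly 3 implies 1. The Gaussian constructions are in the supplementary information. Here we prove that 1 implies 2. Evenness follows from $S_{\bar f\bar g}(\nu)=\overline{S_{fg}(-\nu)}$.

Fix $s,t>0$ and put $A=\{\rho_1>s\}$ and $B=\{\rho_1>t\}$. Up to a null set, partition $A$ into countably many sets $A_n$ such that some scalar features $f_n,g_n$ have coherence above $s$ on $A_n$. On $A_n$, set
$$\hat u=\hat f_n/\|\hat f_n\|,\qquad \hat v=\theta_n\hat g_n/\|\hat g_n\|,$$
where the unimodular function $\theta_n$ makes $\langle\hat u,\hat v\rangle$ positive. Set both to zero outside $A$. By stability under filtering, this defines $u\in\mathcal L_1$ and $v\in\mathcal L_2$ with
$$S_{uu}=S_{vv}=1_A,\qquad S_{uv}\ge s1_A .$$
Construct $u',v'$ in the same way from $B$ and $t$.

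Take disjoint intervals $I_1,\dots,I_j$ with rational endpoints. Define tuples $f,g$ by $\hat f_l=1_{I_l}\hat u$ and $\hat g_l=1_{I_l}\hat v$. Consider the Hermitian matrix function $\Sigma$ with blocks
$$S_{ff}*S_{u'u'},\qquad S_{fg}*S_{u'v'},\qquad S_{gg}*S_{v'v'}.$$
If all these features were bounded, Lemma 1 would exhibit $\Sigma$ as the $L^1$ limit of the spectral matrices of the tuples $(f_l\,U^Nu')_l$ and $(g_l\,U^Nv')_l$. Bounded features are dense and convolution is continuous on $L^1$, so (L) applies to $\Sigma$ in general.

The three blocks are diagonal. The first and third have entries $1_{A\cap I_l}*1_B$, and the entries of the second are at least $st$ times these. Thus $\rho_j(\omega)\ge st$ for almost every $\omega$ at which all $j$ entries are positive.

If $1_A*1_B(\omega)=|A\cap(\omega-B)|$ is positive, then some $j$ disjoint rational intervals each meet $A\cap(\omega-B)$ in positive measure. There are only countably many choices of intervals, so
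$$0=\int_{\{\rho_j<st\}}1_A*1_B=\big|\{(\nu,\nu')\in A\times B:\rho_j(\nu+\nu')<st\}\big|. \tag{4}$$
Letting $s,t$ range over the positive rationals proves (3). $\square$

So the functions $\rho_j$ can never certify that a coupling is non-linear, since a linear Gaussian model reproduces all of them. They can have peaks, but the contrast of a peak is limited by its width.

**Corollary 3.** *Let $0<c,\delta<1$. If a regular pair has $\rho_1\ge c$ on a set of measure $\delta$, then*
$$\rho_j\ge c^{\lceil1/\delta\rceil}\quad\text{almost everywhere, for every }j.$$
*The bound is optimal for all $c,\delta,j$. In particular, if all the operators $\mathbf S_{12}^m$ vanish on a common set of positive measure, the two series are independent.*

*Proof.* Let $A_n=\{\rho_1\ge c^n\}$. As in (4), inequality (3) gives $\rho_j\ge c^{n+1}$ almost everywhere on $\{1_{A_n}*1_{A_1}>0\}$. This set contains every sum of a density point of $A_n$ and a density point of $A_1$.

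The Raikov–Kneser inequality [10] states that for non-empty measurable $A,B\subset\mathbb T$, the inner measure of $A+B$ is at least $\min(1,|A|+|B|)$. By induction, $|\{\rho_j\ge c^n\}|\ge\min(1,n\delta)$ for $n\ge2$, which proves the bound.

For optimality, take $r_j(\nu)=c^{\lceil2|\nu|/\delta\rceil}$ for $|\nu|\le1/2$ and all $j$. The exponent is subadditive on $\mathbb T$, so Theorem 2 applies. The set $\{r_1\ge c\}$ has measure $\delta$, and $r_j=c^{\lceil1/\delta\rceil}$ near $1/2$.

Finally, if $\rho_1$ vanishes on a set of positive measure, the bound forces $\rho_1=0$ almost everywhere. All features of $X_1$ are then uncorrelated with all features of $X_2$. $\square$

**Deciding independence at one frequency**

With a mixing rate, the KCSD is continuous, and the set of positive measure can be reduced to a point.

**Theorem 4.** *Assume $\sum_n\alpha(n)<\infty$. If the series $X_1$ and $X_2$ are not independent, there is $m_0$ such that $\mathbf S_{12}^m(\nu)\ne0$ for every $\nu\in\mathbb T$ and every $m\ge m_0$.*

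*Proof.* By (M1), cross-spectra of bounded functions of words have absolutely convergent Fourier series. Let $O_m$ be the open set of those $\nu$ for which $S_{fg}(\nu)\neq0$ for some bounded functions $f$ of $X_1^m$ and $g$ of $X_2^m$.

We first check that $O_m=\{\mathbf S_{12}^m\ne0\}$. For bounded centered $g$, we have $S_{fg}(\nu)=\mathbb E[f\psi]$, where
$$\psi=\sum_ke(-k\nu)\,\mathbb E[U^{-k}\bar g\mid X_1^m].$$
This series converges in $L^1$ by (M1) and duality. By (K), if $S_{fg}(\nu)$ vanishes for all $f\in\mathcal H_1^m$, it vanishes for all bounded $f$. Repeating the argument in $g$ proves the claim.

The increasing union $O=\bigcup_mO_m$ is non-empty, because the series are dependent. We show that $O+O\subset O$. Let $S_{fg}(\nu)\neq0$ and $S_{uv}(\nu')\ne0$, with all four functions bounded and centered. The continuous function $\lambda\mapsto S_{fg}(\lambda)S_{uv}(\nu+\nu'-\lambda)$ is non-zero, so it has a non-zero Fourier coefficient. Replacing $f$ by a suitable time shift, we get
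$$S_{fg}*S_{uv}(\nu+\nu')\neq0 .$$
After a common shift, all four functions depend on times in $[1,m]$ for some $m$.

Define $F_N,G_N$ as in Lemma 1. For $0\le k\le2N$, the centered factor $g$ is separated from $U^kf$, $U^Nv$ and $U^{k+N}u$ by a gap of at least $k/2-m$. For $k>2N$, such a gap separates $G_N$ from $U^kF_N$. Negative lags are symmetric. Thus (M1) gives
$$|C_{F_NG_N}(k)|\le\text{const}\cdot\alpha(|k|/2-m)$$
uniformly in $N$. For fixed $k$, the covariance tends to $C_{fg}(k)C_{uv}(k)$. By dominated convergence, $S_{F_NG_N}\to S_{fg}*S_{uv}$ uniformly, so $\nu+\nu'\in O$.

Repeated sums of an interval cover $\mathbb T$, hence $O=\mathbb T$. By compactness, some $O_{m_0}$ equals $\mathbb T$. $\square$

In [1], vanishing at all frequencies yields pairwise independence, and graphical assumptions upgrade this to independence of the series. In Theorem 4, one frequency suffices provided all word lengths are used. For example, at $\nu=0$, it says that the series are independent as soon as all bounded functions of their words have zero long-run cross-covariance.

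The mixing rate cannot be weakened, even when every KCSD remains continuous.

**Theorem 5.** *Let $a(n)>0$ be non-increasing with $\sum_na(n)=\infty$, and let $\nu_0\in\mathbb T$. There is a pair of dependent binary series with $\alpha(n)\le a(n)$ for all $n\ge 1$ such that, for every $m$, the Fourier series of $\mathbf S_{12}^m$ converges absolutely and $\mathbf S_{12}^m(\nu_0)=0$.*

The proof, given in the supplementary information, cancels the cross-spectrum at $\nu_0$ by successive rounds of rare overwriting.

**Words of fixed length**

The preceding constraints emerge only in the limit of long words. At a fixed length, a characteristic kernel can see any smooth shape, including an exactly band-limited one.

**Proposition 6.** *Let $m\ge1$, and let $\phi\ge0$ be a non-zero, even, $C^\infty$ function on $\mathbb T$. There are $\varepsilon>0$ and a stationary coupling of two fair coin sequences, with $\alpha(n)$ decaying faster than every power, such that $\rho_1^m=\varepsilon\phi$. Moreover, $\mathbf S_{12}^m$ vanishes exactly where $\phi$ does.*

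The construction is in the supplementary information.

**Ergodic pairs**

Without regularity, cross-spectra are measures, and dependence can be confined to a few frequencies by a shared clock. For ergodic pairs, this is the only way to leave a gap.

**Theorem 7.** *Assume the pair is jointly ergodic, and that the cross-spectral measures of all $f\in\mathcal L_1$, $g\in\mathcal L_2$ vanish on a common non-empty open interval. Then there are $q\ge1$ and a $\mathbb Z/q\mathbb Z$-valued variable $\theta$, with $U\theta=\theta+1$, such that $\theta$ is a function of either series alone and the series are independent given $\theta$.*

*Proof.* For $f\in L^2(X_1)$ and $g\in L^2(X_2)$, not necessarily centered, define $\sigma_{fg}$ by $\int e(k\nu)\,d\sigma_{fg}=\mathbb E[U^kf\cdot\bar g]$. Let $\Lambda$ be the closure of the union of their supports. Then $0\in\Lambda$ and $\Lambda\ne\mathbb T$.

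For bounded $f,u\in L^2(X_1)$ and $g,v\in L^2(X_2)$, the Cesàro means in $N$ of $\sigma_{F_NG_N}$ are bounded in total variation and supported in $\Lambda$. By the ergodic theorem, their Fourier coefficients converge to those of $\sigma_{fg}*\sigma_{uv}$. This convolution is therefore supported in $\Lambda$. The conclusion extends to square integrable functions by continuity.

Let $\nu,\nu'\in\Lambda$. Applying spectral projections to $f$ and $u$, we can choose $\sigma_{fg}$ and $\sigma_{uv}$ with non-zero total mass, carried by arbitrarily small neighborhoods of $\nu$ and $\nu'$. Their convolution has non-zero mass, so $\nu+\nu'\in\Lambda$. A proper closed subsemigroup of $\mathbb T$ is a finite subgroup, so $\Lambda=\{l/q:0\le l<q\}$ for some $q$.

Some $\sigma_{fg}$ has an atom at $1/q$. Hence both $L^2(X_1)$ and $L^2(X_2)$ contain an eigenfunction with eigenvalue $e(1/q)$. By ergodicity it is unique up to a scalar and its $q$-th power is constant, so we can write it as $e(\theta/q)$. Its powers span the eigenspaces associated with $\Lambda$. Thus
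$$\mathbb E[f\bar g]=\sigma_{fg}(\Lambda)=\mathbb E\big[\mathbb E[f|\theta]\,\overline{\mathbb E[g|\theta]}\big].$$
Replacing $f$ by $f1_{\{\theta=l\}}$ gives conditional independence. $\square$

## 4 Examples

**Two-level profiles**

Let a profile equal $0.9$ on a symmetric set of measure $1/2$, and $x\le0.9$ elsewhere. Every such profile is an ordinary linear coherence. By Theorem 2 and Corollary 3, it is the profile $\rho_1$ of a regular pair if and only if $x\ge0.81$.

**Phase amplitude coupling**

The first model of [1] is $X_1=\cos\varphi_1$, $X_2=(2+C\sin\varphi_1)\cos\varphi_2$, where the phases are independent Gaussian random walks with drift. Modulo $2\pi$, the phases form a Markov chain whose transition density is bounded below, so the stationary model mixes geometrically. For $C\neq0$, the variables $X_1(0)^2$ and $X_2(0)^2$ are correlated. The estimate reported in [1] shows one peak. By Theorem 4, the population KCSD on long enough words has no zero at all.

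**Low-frequency interactions in neural data**

The field potentials in [1] show coupling in the 60–100 Hz band with both linear and Gaussian kernels. They also show coupling at low frequencies with the Gaussian kernel only.

A linear model already produces this pattern. Take unit white Gaussian series with cross-spectrum $c1_B$, where $B=I\cup(-I)$ and $I$ is a band of width $\ell$. The features $X_i(0)^2-1$ have coherence $c^2\,1_B*1_B$, which is positive on $(-\ell,\ell)$. This link between coherence and power correlations is known for Gaussian signals [13].

Inequality (3) shows that, with long words, the effect occurs in every regular model. If $\rho_1\ge c$ on 60–100 Hz, then every $\rho_j$ is at least $c^2$ on 0–40 Hz and on 120–200 Hz. The mere presence of low-frequency dependence therefore does not establish an additional mechanism. Its size and shape may do so, when compared with what the high-frequency coupling already implies.

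## 5 Conclusion

For regular time series, apart from symmetry and ordering, the limiting canonical coherences of the KCSD obey exactly one law, inequality (3). Dependence can peak at a frequency, but it cannot vanish on a band unless it vanishes altogether. Summable mixing is the exact rate condition under which it cannot vanish even at a point.

These are population statements, and Proposition 6 shows that no fixed word length suffices for them. Two questions remain open here: how word length should grow with sample size, and whether finite alphabets impose constraints beyond (3).

---

# Supplementary information

## Proof of Theorem 2: the Gaussian constructions

Assume condition 2 and put $r_\infty=\inf_jr_j$. Let $\xi_l(t),\zeta_l(t)$, for $l\ge1$ and $t\in\mathbb Z$, be independent standard normal variables. Let $\eta_l$ be the sum of $\xi_l$ filtered by $r_l$ and $\zeta_l$ filtered by $(1-r_l^2)^{1/2}$. These filters are real because $r_l$ is even.

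The $\eta_l(t)$ are again independent standard normal variables, and the cross-spectrum of $\xi_l$ and $\eta_{l'}$ is $\delta_{ll'}r_l$. The pair $X_1=(\xi_l)_l$, $X_2=(\eta_l)_l$ is a stationary function of an i.i.d. sequence, hence regular.

Identify the closed linear span of each series with $\mathcal G=L^2(\mathbb T\times\mathbb N)$. The shift becomes multiplication by $e(\nu)$, and the covariance between the two spans becomes multiplication by $r_l(\nu)$.

The Wiener chaos decomposition [8, Chapters 2–4] identifies $\mathcal L_i$ with the orthogonal sum of the symmetric tensor powers $\mathcal G^{\odot n}$, $n\ge1$. Different orders are uncorrelated, also across the two series. On order $n$, the shift and the covariance act as the $n$-th tensor powers of their actions on $\mathcal G$. Thus features $f,g$ of order $n$ with kernels $a,b$ satisfy
$$S_{fg}(\omega)=\sum_{l_1,\dots,l_n}\int_{\nu_1+\dots+\nu_n=\omega}a\,\bar b\,\prod_{p=1}^nr_{l_p}(\nu_p)\;d\nu_1\cdots d\nu_{n-1}.$$
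The densities $S_{ff}$ and $S_{gg}$ are given by the same formula with integrands $|a|^2$ and $|b|^2$.

For $n\ge2$, induction on (3) gives $\prod_pr_1(\nu_p)\le r_\infty(\nu_1+\dots+\nu_n)$ almost everywhere. The Cauchy–Schwarz inequality then yields
$$|S_{fg}|\le r_\infty(S_{ff}S_{gg})^{1/2}.$$
A second application extends this to arbitrary sums of features of orders $n\ge2$.

Consequently, for almost every $\omega$, the restriction of $\Pi(\omega)$ to $M_1(\omega)$ is an orthogonal sum of two operators. The first comes from order one. In the orthonormal bases given by the transforms of the $\xi_l(0)$ and $\eta_l(0)$, it is $\operatorname{diag}(r_l(\omega))$. The second has norm at most $r_\infty(\omega)$. Formula (2) gives $\rho_j(\omega)=r_j(\omega)$.

For the last assertion of the theorem, use a single channel with cross-spectrum $r$. Order one has coherence $r$, and the same argument bounds all higher orders by $r$. $\square$

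## A cancellation lemma

A *mask* is a stationary process with values in $\{0,1,\star\}^2$. Applying it to a binary pair replaces each symbol by the corresponding symbol of the mask, unless the latter is $\star$. A process is *finitely dependent* if its mixing coefficients are eventually zero. Fix $\nu_0$, and fix a sequence $a(n)\downarrow0$ with infinite sum.

**Lemma 8.** *[Cancellation at one frequency] Let $(X_1,X_2)$ be a finitely dependent stationary binary pair, let $m\ge1$, and let $\delta>0$. There is a finitely dependent mask, independent of the pair, with the following properties.*

- *Its mixing coefficients are at most $\delta a(n)$.*
- *It differs from $(\star,\star)$ at time $0$ with probability at most $\delta$.*
- *For all $f,g:\{0,1\}^m\to[-1,1]$, the covariances $C'$ and spectra $S'$ of the masked pair satisfy*
$$|S'_{fg}(\nu_0)|\le\delta,\qquad\sum_k|C'_{fg}(k)-C_{fg}(k)|\le2|S_{fg}(\nu_0)|+\delta .$$

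*Proof.* We may decrease $\delta$, so assume that $\kappa=\delta/4$ satisfies $\kappa a(1)\le1/2$.

*Step 1: response to overwriting.* For a binary word $w$, let $d_w(f,s)$ be the change in $\mathbb Ef(X_1^m)$ when $w$ is written on $X_1$ starting at position $s$. Put
$$D_w(f)=\sum_sd_w(f,s)\,e(s\nu_0).$$
This finite sum is a linear functional of the complex function $f$. Define $d_{w'}(g,s)$ and $D_{w'}(g)$ likewise, for words $w'$ written on $X_2$.

Suppose that $D_w(f)=0$ for every word $w=w_1\dots w_n$. At most $2m$ positions $s$ give a partial overlap with $[1,m]$. Separating them from the others, we get, for $n\ge m$,
$$\Big|\sum_{i=0}^{n-m}e(-i\nu_0)\big(f(w_{i+1},\dots,w_{i+m})-\mathbb Ef\big)\Big|\le4m\|f\|_\infty .$$
Substitute $w=X_1^n$, take the mean square, and divide by $n$. Letting $n\to\infty$ gives $S_{ff}(\nu_0)=0$. Hence $S_{fg}(\nu_0)=0$ for all $g$. The same argument applies with the two series exchanged.

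The sesquilinear form $S_{fg}(\nu_0)$ therefore factors through the functionals $D_w$ and $D_{w'}$. The function spaces are finite-dimensional, so there are finite sets of words $W_1,W_2$ and complex coefficients $b_{ww'}$ such that
$$S_{fg}(\nu_0)=\sum_{w\in W_1,\,w'\in W_2}b_{ww'}D_w(f)\overline{D_{w'}(g)}. \tag{5}$$
Put $B=\sum|b_{ww'}|$. If $B=0$, the empty mask works, so assume $B>0$. Let $W$ be the disjoint union of $W_1$ and $W_2$, and let $R$ be the length of its longest word.

*Step 2: a slowly varying environment.* We use a dead leaves construction [12] with a large cutoff $L_0$. Independently for each integer interval with $L\le L_0$ points, place a Poisson number of copies of it, with mean $\kappa\,(a(L+R)-a(L+R+1))/L$. The expected number of intervals covering both $0$ and $k$ is
$$\mu(k)=\kappa\sum_{L\le L_0}\big(a(L+R)-a(L+R+1)\big)\Big(1-\frac{|k|}L\Big)_+\le\kappa\,a(|k|+R+1).$$
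As $L_0\to\infty$, the sum $\sum_k\mu(k)$ increases to $\kappa\sum_{n>R}a(n)=\infty$.

Give each interval three independent marks: a uniform priority, a uniform phase $\varphi\in\mathbb T$, and a pair $(w,w')$ drawn with probability $|b_{ww'}|/B$. At time $t$, use the marks of the covering interval of highest priority to set
$$Z_w(t)=-\operatorname{Re}\Big(\frac{b_{ww'}}{|b_{ww'}|}e(t\nu_0+\varphi)\Big),\qquad Z_{w'}(t)=\operatorname{Re}e(t\nu_0+\varphi).$$
All other coordinates of $Z(t)\in[-1,1]^W$ are zero. If $t$ is uncovered, set $Z(t)=0$. The process $Z$ is stationary, centered and finitely dependent.

The probability that the same interval is on top at $0$ and at $k$ is
$$h(k)=\mu(k)\frac{1-\exp(-u_k)}{u_k},\qquad u_k=2\mu(0)-\mu(k)\le1 .$$
So $h$ is even and non-increasing in $|k|$, and $\mu/2\le h\le\mu$. In particular $H=\sum_kh(k)$ tends to infinity with $L_0$. For $w\in W_1$ and $w'\in W_2$, averaging over the marks gives
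$$\operatorname{Cov}(Z_w(k),Z_{w'}(0))=-\frac{h(k)}{2B}\operatorname{Re}\big(b_{ww'}e(k\nu_0)\big). \tag{6}$$
Deleting the intervals that cover both $0$ and $n$ makes the past and the future independent. By (M3), $\alpha_Z(n)\le3\mu(n)$, and so $\sum_n\alpha_Z(n)\le6H$.

*Step 3: the mask.* Define $\varepsilon>0$ by
$$\varepsilon^2H=\begin{cases}4B&\text{if }2\nu_0\neq0\text{ in }\mathbb T,\\2B&\text{otherwise.}\end{cases}$$
Then $\varepsilon\to0$ as $L_0\to\infty$. Below, the constants in $O(\cdot)$ do not depend on $L_0$, $f$ or $g$.

Given $Z$, independently at each time $t$, select the word $w\in W$ with probability $\varepsilon(1+Z_w(t))$, and select nothing with the remaining probability. Write the selected word on its series, starting at $t$. Where words overlap, the latest selection prevails. This defines a finitely dependent mask, which is active at time $0$ with probability $O(\varepsilon)$.

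The mask at time $t$ depends on the selections in $(t-R,t]$. By (M2), its mixing coefficient for $n\ge R$ is at most $\alpha_Z(n-R+1)\le3\kappa a(n)$. For $n<R$, discard the selections in $(-R,0]$ and apply (M3). The coefficient is then at most $\alpha_Z(1)+O(\varepsilon)\le3\kappa a(n)+O(\varepsilon)$. Both bounds are at most $\delta a(n)$ once $L_0$ is large.

*Step 4: the new covariances.* Let $F,G$ be the values of $f,g$ on the masked words. Then
$$C'_{fg}(k)=\mathbb E\operatorname{Cov}(U^kF,G\mid Z)+\operatorname{Cov}\big(U^k\mathbb E[F|Z],\mathbb E[G|Z]\big).$$
Given $Z$, the selections are independent of each other and of the finitely dependent original pair. So the first term vanishes outside a range of lags that does not depend on $L_0$. Within that range it equals $C_{fg}(k)+O(\varepsilon)$.

For the second term, distinguish zero, one, and several selections in $(-R,m]$. This gives
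$$\mathbb E[F|Z]=\mathbb Ef+\varepsilon\sum_{w\in W_1}\sum_sd_w(f,s)(1+Z_w(s))+\varepsilon^2\Phi,$$
where $\Phi=O(1)$ depends only on $Z(s)$ for $-R<s\le m$. The same expansion holds for $G$. By (M1), the covariances involving a remainder have total absolute sum $O(\varepsilon^3(1+H))=O(\varepsilon)$.

The two linear terms contribute
$$\varepsilon^2\sum_{w,w',s,s'}d_w(f,s)\,d_{w'}(g,s')\operatorname{Cov}\big(Z_w(k+s),Z_{w'}(s')\big).$$
Insert (6). The total variation of $h$ is at most $1$, so replacing $h(k+s-s')$ by $h(k)$ costs $O(\varepsilon^2)$ in $\ell^1$. Using (5), and writing $S=S_{fg}(\nu_0)$, we obtain
$$\sum_k|C'_{fg}(k)-C_{fg}(k)-\Delta(k)|=O(\varepsilon),\qquad\Delta(k)=-\frac{\varepsilon^2h(k)}{2B}\operatorname{Re}\big(e(k\nu_0)S\big).$$

By the choice of $\varepsilon$, we have $\sum_k|\Delta(k)|\le2|S|$. Moreover,
$$\sum_k\Delta(k)e(-k\nu_0)=-\frac{\varepsilon^2}{4B}\Big(HS+\bar S\sum_kh(k)e(-2k\nu_0)\Big).$$
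If $2\nu_0\ne0$, summation by parts shows that the last sum is $O(1)$, so the right side is $-S+O(\varepsilon^2)$. If $2\nu_0=0$, then $S$ is real and the right side is exactly $-S$. In both cases $S'_{fg}(\nu_0)=O(\varepsilon)$. Taking $L_0$ large completes the proof. $\square$

## Proof of Theorem 5

If $a(n)$ has a positive limit $c$, replace it by $c/n$. We may thus assume $a(n)\downarrow0$.

Start with $X_1=X_2$ equal to one fair coin sequence. At stage $i=1,2,\dots$, apply Lemma 8 to the current pair with $m=i$ and $\delta_i=2^{-i}/10$, using a mask independent of all earlier choices. The pair stays finitely dependent at every stage. By the Borel–Cantelli lemma, each symbol is overwritten finitely often, so a stationary limit pair exists.

The limit at time $t$ is a function of the initial pair and the masks at time $t$. By (M2), it has $\alpha(n)\le\sum_i\delta_ia(n)\le a(n)$.

Time $0$ is ever overwritten with probability at most $0.1$. Hence
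$$P(X_1(0)=X_2(0)=1)\ge0.4>0.36\ge P(X_1(0)=1)\,P(X_2(0)=1),$$
and the limit series are dependent.

Fix $f,g:\{0,1\}^m\to[-1,1]$, and write $C^{(i)},S^{(i)}$ for their covariance and spectrum after stage $i$. For $i>m$, Lemma 8 gives
$$|S^{(i)}(\nu_0)|\le\delta_i,\qquad\|C^{(i)}-C^{(i-1)}\|_{\ell^1}\le2\delta_{i-1}+\delta_i .$$
So $C^{(i)}$ converges in $\ell^1$. By bounded convergence, its limit is the covariance sequence of the limit pair. The limiting spectrum therefore has an absolutely convergent Fourier series and vanishes at $\nu_0$. The spaces $\mathcal H_i^m$ are finite-dimensional, so the same holds for $\mathbf S_{12}^m$. $\square$

## Proof of Proposition 6

The coefficients $c(k)=\int e(k\nu)\phi(\nu)\,d\nu$ are real and decay faster than every power. Put $Q=\sum_k|c(k)|^{1/2}$ and $q(k)=|c(k)|^{1/2}/Q$. For each $t\in\mathbb Z$, draw independently two fair signs $\xi_t,\zeta_t$, two labels $K_t,K'_t$ with law $q$, and a uniform variable $V_t$.

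Call $t$ *active* if $V_t>V_{t'}$ whenever $0<|t-t'|<m$. This has probability $1/(2m-1)$, and any $m$ consecutive times contain at most one active time. Match $s$ with $t$ if $t$ is active and $K_s=K'_t=s-t$. Each $s$ and each $t$ has at most one partner. Define
$$X_1(s)=\xi_s,\qquad X_2(t)=\begin{cases}\operatorname{sign}(c(s-t))\,\xi_s&\text{if }s\text{ is matched with }t,\\ \zeta_t&\text{if }t\text{ is unmatched.}\end{cases}$$
Given the matching, each series is a fair coin sequence. The same therefore holds unconditionally.

Let $A,B$ be finite non-empty sets of times, with $B\subset[1,m]$. If $|B|\ge2$, then $B$ contains an unmatched time, whose sign is independent of everything else. It follows that
$$\mathbb E\Big[\prod_{s\in A}X_1(s)\prod_{t\in B}X_2(t)\Big]$$
vanishes unless $A=\{s\}$ and $B=\{t\}$. In that case it equals $\varepsilon c(s-t)$, where $\varepsilon=1/((2m-1)Q^2)$.

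Expand functions $f,g$ of words in products of signs, and put $p_f(\nu)=\sum_{s=1}^m\mathbb E[fX_1(s)]\,e(s\nu)$, with $p_g$ defined likewise. Then
$$S_{fg}=\varepsilon\phi\,p_f\,\overline{p_g},\qquad S_{ff}\ge|p_f|^2,\qquad S_{gg}\ge|p_g|^2 .$$
The inequalities hold because, within one series, products of different degrees are uncorrelated at all lags. They are equalities for $f=X_1(1)$ and $g=X_2(1)$, for which $|p_f|=|p_g|=1$. This proves the claims about $\rho_1^m$ and $\mathbf S_{12}^m$.

Finally, let $n>2m$. The pair at times $\le0$ uses only variables with index below $n/2$, unless some $t\le0$ has $t+K'_t\ge n/2$. The symmetric statement holds for times $\ge n$. A union bound and (M3) give
$$\alpha(n)\le3\sum_{|k|\ge n/2}|k|\,q(k),$$
which decays faster than every power. $\square$
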